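# Complexity of Training Two ReLU Nodes That Feed Many Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boob, Dey and Lan showed that a ReLU network with two first-layer nodes fits a 0/1 labeling exactly when those nodes *hard-sort* it, and that deciding this is NP-hard. We ask how many labelings the same two nodes can hard-sort at once. We show that this number is $\exists\mathbb R$-hard to approximate within $N^{1-\varepsilon}$, where $N$ is the number of data points. More generally, fix $k\ge2$. It is $\exists\mathbb R$-hard to distinguish one-hot data that $k$ first-layer nodes fit exactly from data on which $2k-2$ nodes fit at most $N^{\varepsilon}$ points and barely improve on the square loss of the zero network. A polynomial gap also holds for multiclass classification with linear outputs. The proof shows that projecting many given points into convex position is $\exists\mathbb R$-hard to approximate, and it uses no PCP theorem.

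**Keywords:** existential theory of the reals, hardness of approximation, ReLU neural network, hard-sorting, convex position

## 1 Introduction

A $(k,j)$-ReLU neural network (NN) has $k$ nodes in its first layer and $j$ output nodes. It computes

$$h(x)=\big([a_1(x)]_+,\dots,[a_k(x)]_+\big),\qquad F_c(x)=\big[g_c(h(x))\big]_+\quad(c=1,\dots,j),\tag{1}$$

where $[z]_+=\max(z,0)$ and the functions $a_r:\mathbb R^d\to\mathbb R$ and $g_c:\mathbb R^k\to\mathbb R$ are affine. Given data $(x^i,y^i)\in\mathbb Q^d\times\mathbb Q^j$, training means choosing real weights that minimize

$$\sum_{i=1}^N\|F(x^i)-y^i\|^2.\tag{2}$$

Boob, Dey and Lan [5] proved that training a $(2,1)$-ReLU NN on 0/1 labels is NP-hard. They observed that an output can be fitted only if some linear function of $h$ is constant on the points labeled 1 and smaller on the others. They called this hard-sorting. They extended the hardness to $(2,j)$-ReLU NNs by giving the extra outputs the label 0 everywhere.

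What happens when those outputs are put to use? The same two nodes must then hard-sort many labelings at once. Each labeling must be a face of the polygon spanned by the points $h(x^i)$. Polygons have a very simple face structure, so one might expect the problem to remain in NP. We show that even very coarse approximation is as hard as solving polynomial systems over the reals.

**Complexity of training with one output.** For one linear output, exact fitting is NP-hard with any fixed number $k\ge2$ of ReLU nodes [9]. It is also NP-hard in dimension two when $k$ is part of the input [8]. These problems belong to NP (see [4]). If the whole network is fixed, including its input dimension, training takes polynomial time [5, 16].

**Training and the existential theory of the reals.** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities. It contains NP, and the containment is believed to be strict. Abrahamsen, Kleist and Miltzow [2] proved that training is $\exists\mathbb R$-complete for specially designed architectures. Bertschinger et al. [4] proved it for fully connected ReLU networks with two inputs and two linear outputs.

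Both results concern exact optimization, and both use a growing number of hidden nodes. The authors of [4] ask whether approximate training is in NP, and what happens for one-hot labels. We treat both questions for the square loss with rectified outputs, and for the classification error with linear outputs.

**Related literature.** Stade [21] proved a PCP theorem for $\exists\mathbb R$: maximizing the number of satisfied constraints of ETR-INV is $\exists\mathbb R$-hard within some constant factor. For that problem a factor of two can be achieved in nondeterministic polynomial time. Dorfer et al. [7] transferred the constant gap to collinearity and order type problems.

The universality theorems for order types [15] and 4-polytopes [18] are also close in spirit, since they concern the halfplanes and faces of an unknown point set. They give no approximation gap. Convex position in the hidden layer is the classical solution of the encoder problem [14].

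**Main Contributions**

- *Hardness with two nodes.* Training a $(k,j)$-ReLU NN on 0/1 labels is $\exists\mathbb R$-complete for every fixed $k\ge2$. To our knowledge, this is the first $\exists\mathbb R$-hardness result for fitting finite data with a bounded number of hidden ReLU nodes.
- *A nearly maximal gap.* Hardness persists within a factor $N^{1-\varepsilon}$ for the number of fitted points, even if the network may use $2k-2$ nodes (Theorem 3.1). A factor $N$ is trivial, and the gaps in [7, 21] are constant. We obtain polynomial gaps for a projection problem and for multiclass classification as well (Theorems 3.3 and 3.4).
- *Easier cases.* Exact fitting is in NP if $k=1$, or if $k$ and one of $d,j$ are fixed (Proposition 3.5).

## 2 Notation and Definitions

Let $[n]=\{1,\dots,n\}$, let $e_i$ be the $i$-th unit vector, and let $\mathbf 1$ be the all-ones vector. Inequalities between vectors hold in every coordinate. We use the Euclidean inner product and norm for both vectors and matrices. The sum of the absolute values of the entries of a matrix, or of the coefficients of a polynomial, is $\|\cdot\|_1$. The singular values of $M$ are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$.

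Except in Proposition 3.5, $k\ge2$ and $\varepsilon\in(0,1)$ are constants, and

$$\bar k:=2k-2\ \ge\ k.$$

**Definition 2.1 (Training problem).** Given rational data, decide whether some $(k,j)$-ReLU NN satisfies $F(x^i)=y^i$ for all $i$. Unless stated otherwise, $d$ and $j$ are part of the input.

**Definition 2.2 (Hard-sorting, after [5]).** The map $h$ *hard-sorts* $P\subseteq[N]$ if some linear function of $h(x^i)$ is constant for $i\in P$ and strictly smaller for $i\notin P$.

A family of points is in *convex position* if no member lies in the convex hull of the others. In particular, its members are distinct.

**Observation 1.** The points $h(x^i)$ are in convex position if and only if $h$ hard-sorts every singleton. If an affine image of a family is in convex position, then so is the family.

We say that it is $\exists\mathbb R$-hard to distinguish two cases, Yes and No, if a deterministic polynomial-time reduction from an $\exists\mathbb R$-complete problem maps its positive instances to Yes and its negative instances to No.

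## 3 Main Results

**Theorem 3.1.** *Given $x^1,\dots,x^N\in\mathbb Q^d$, with $j=N$ and $y^i=e_i$, it is $\exists\mathbb R$-hard to distinguish the following cases.*

- *Yes: Some $(k,j)$-ReLU NN has loss zero.*
- *No: Every $(2k-2,j)$-ReLU NN has loss at least $N-N^\varepsilon$. Moreover, if outputs above $1/2$ are rounded to 1 and the others to 0, then at most $N^\varepsilon$ data points receive their label, and at most $N^\varepsilon$ output nodes are correct on all the data.*

The network with all weights zero has loss $N$. Thus, unless $\mathrm{NP}=\exists\mathbb R$, exactly fittable data do not always have a short certificate that some network is even one percent better than the zero network.

**Corollary 3.2.** *For every fixed $k\ge2$, the training problem for $(k,j)$-ReLU NNs is $\exists\mathbb R$-complete, even with one-hot labels.*

The hardness is already present when the first layer is linear.

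**Theorem 3.3.** *Given $N$ points in $\mathbb Q^d$, it is $\exists\mathbb R$-hard to distinguish the following cases.*

- *Yes: Some linear map to $\mathbb R^k$ puts all the points in convex position.*
- *No: No affine map to $\mathbb R^{2k-2}$ puts more than $N^\varepsilon$ of them in convex position.*

These results are proved in Section 4. Here is the idea for $k=2$. A solution of a polynomial system gives a projection that places the data on consecutive edges of a convex polygon. Most consecutive slopes differ by a doubly exponentially small amount.

If the system has no solution, no projection can make use of these small differences. The data then split into a few intervals. On each interval the projected points form an affine image of a slightly perturbed gadget, and no planar image of that gadget has many points in convex position.

The same slopes give a result for ordinary classifiers. A *classifier of width $k$* consists of $h$ and $g_1,\dots,g_j$ as in (1). It is correct on a point $x$ of class $c$ if $g_c(h(x))>g_{c'}(h(x))$ for all $c'\ne c$.

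**Theorem 3.4.** *Given $N$ points in $\mathbb Q^d$ with classes in $[j]$, it is $\exists\mathbb R$-hard to distinguish the following cases.*

- *Yes: Some classifier of width $k$, with all biases zero, is correct on every point.*
- *No: Every classifier of width $2k-2$ is correct on at most $N^{3/4+\varepsilon}$ points.*

The proof is in Appendix A.5. The next statement, proved by standard methods in Appendix A.6, shows that Corollary 3.2 needs $k\ge2$ and unbounded $d$ and $j$, unless $\mathrm{NP}=\exists\mathbb R$.

**Proposition 3.5.** *The training problem is (i) in NP if $k=1$, (ii) in NP if $k$ and $j$ are fixed, and (iii) in P if $k$ and $d$ are fixed.*

## 4 Training $(k,j)$-ReLU NN is $\exists\mathbb R$-hard

We reduce from the following problem, which is $\exists\mathbb R$-complete [1].

**Definition 4.1 (ETR-INV).** Given equations of the forms $x=1$, $x+y=z$ and $xy=1$, decide whether they have a solution with all variables in $[1/2,2]$.

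### 4.1 Reduction

The reduction has two ingredients. The first is a sequence of matrices that encode the slopes. It is constructed in Section 4.1.1.

**Proposition 4.1 (Slopes).** *Fix an integer $c_0\ge1$. From an ETR-INV instance one can compute, in polynomial time, polynomially bounded integers $n\ge2$, $p$ and $N$ with $N^\varepsilon\ge n^{c_0}$, and a rational basis of a space $\mathcal M\subseteq\mathbb R^{n\times p}$. Given also a rational $\kappa>0$, one can then compute in polynomial time $\Theta_1,\dots,\Theta_N\in\mathbb Q^{p\times(k-1)}$ with the following properties.*

*(a) If the instance is solvable, there are $u\in[0,1]^n$ with $u_1=1$ and $\hat u\in\mathbb R^p$ such that $u\hat u^T\in\mathcal M$ and the vectors $\theta_i=\Theta_i^T\hat u$ satisfy $0<\theta_1<\dots<\theta_N$.*

*(b) Suppose it is not solvable, and let $U\subseteq\mathbb R^{n\times(k-1)}\times\mathcal M$ be a subspace of dimension at most $\bar k$. Then $[N]$ has a partition into at most $N^\varepsilon$ intervals $I$, each with a matrix $\Theta_I$ such that*

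$$\|M(\Theta_i-\Theta_I)\|\le\kappa\,\|A+M\Theta_I\|\qquad\text{for all }i\in I,\ (A,M)\in U.\tag{3}$$

The second ingredient is the gadget, constructed in Appendix A.4.

**Lemma 4.2 (Gadget).** *There is a constant $c_0=c_0(k,\varepsilon)$ such that, for $n,N\ge2$, one can compute in time polynomial in $n$ and $N$ rationals $\rho>0$ and $\beta_1<\dots<\beta_{N+1}$, and matrices $S_1,\dots,S_N\in\mathbb Q^{n\times(k-1)}$, with the following properties.*

*(a) If $u\in[0,1]^n$ and $u_1=1$, then $\beta_i\mathbf 1<S_i^Tu<\beta_{i+1}\mathbf 1$.*

*(b) If $\|R_i\|\le\rho$ for all $i$, and $\varphi$ is an affine map to $\mathbb R^{\bar k}$, then at most $n^{c_0}N^\varepsilon$ of the points $\varphi(S_i+R_i)$ are in convex position.*

Use this $c_0$ in Proposition 4.1. By enlarging it, we may assume that $N$ exceeds any given constant. First compute $n,p,N,\mathcal M$, and then the gadget. Finally compute the slopes for

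$$\kappa=\rho\Big/\Big(1+\sum_i\|S_i\|_1+2k\sum_i|\beta_i|\Big).\tag{4}$$

Let $\mathcal E=\mathbb R^{n\times(k-1)}\times\mathcal M$ and $d=\dim\mathcal E$. Fix a rational basis of $\mathcal E$. For $S\in\mathbb Q^{n\times(k-1)}$ and $Y\in\mathbb Q^{n\times p}$, let $x(S,Y)\in\mathbb Q^d$ list the inner products of $(S,Y)$ with this basis. Linear functions on $\mathbb R^d$ then correspond to pairs $(A,M)\in\mathcal E$, acting by

$$x(S,Y)\mapsto\langle A,S\rangle+\langle M,Y\rangle.$$

Put $J=e_1\mathbf 1^T\in\mathbb R^{n\times(k-1)}$ and $\Theta_0=0$. The data points are

$$x^i=x(S_i,Y_i),\qquad Y_i=\sum_{l=1}^{i}(S_i-\beta_lJ)(\Theta_l-\Theta_{l-1})^T.\tag{5}$$

We begin with the forward direction.

**Lemma 4.3.** *If the instance is solvable, some linear map to $\mathbb R^k$ puts $x^1,\dots,x^N$ in convex position.*

**Proof.** The pairs $(ue_r^T,0)$ for $r\in[k-1]$ and $(0,u\hat u^T)$ define the linear map

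$$x(S,Y)\mapsto(S^Tu,\ u^TY\hat u).\tag{6}$$

Put $\xi_i=S_i^Tu$, $\theta_0=0$, and

$$f_c(\xi)=\sum_{l=1}^{c}\langle\xi-\beta_l\mathbf 1,\ \theta_l-\theta_{l-1}\rangle.$$

The image of $x^i$ is $(\xi_i,f_i(\xi_i))$. At $\xi=\xi_i$, the $l$-th summand is positive for $l\le i$ and negative for $l>i$. Hence $f_c(\xi_i)<f_i(\xi_i)$ whenever $c\ne i$. The affine function $(\xi,z)\mapsto f_c(\xi)-z$ is therefore zero at the image of $x^c$ and negative at all other images. $\square$

#### 4.1.1 Slopes and Matrices of Rank One

Proposition 4.1 rests on three lemmas, proved in Appendices A.1–A.3. The first is a quantitative Kronecker substitution. Creating a gap by evaluating a polynomial at many points is a familiar device; compare [11].

**Lemma 4.4.** *In time polynomial in $m$ and $T$ one can compute integers $D,K\ge2$ and rational points $G(1),\dots,G(T)\in(0,1]^m$ with the following properties. The integer $D$ is polynomially bounded in $m$ and independent of $T$.*

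*(a) Every coordinate of $G(t+1)-G(t)$ is at least $1/K$.*

*(b) Every real polynomial $f$ of degree at most $2\bar k$ satisfies $|f(G(t))|\ge\|f\|_1/K$ for all but at most $D$ values of $t$.*

The second lemma combines two standard tools: linearization by moment matrices (see, for example, [10]) and repeated squaring to create tiny numbers (as in [20]). Here the tiny number is itself a matrix entry, and it also serves as the tolerance for having rank one.

**Lemma 4.5.** *From an ETR-INV instance one can compute in polynomial time a rational basis of a space $W$ of symmetric $n\times n$ matrices, $n\ge2$, with the following properties.*

*(a) If the instance is solvable, then $uu^T\in W$ for some $u\in[0,1]^n$ with $u_1=1$ and $u_n>0$.*

*(b) Otherwise every $M\in W$ satisfies*
$$|M_{1n}|\le2001\,\sigma_2(M),\qquad\sigma_1(M)\le n\big(|M_{11}|+7\sigma_2(M)\big).$$

The third lemma is a stable version of a theorem on locally linearly dependent operators, due to Amitsur [3] and sharpened by Brešar and Šemrl [6]. That theorem says that if $r$ real operators have dependent values at every vector, then a nontrivial combination of them has rank less than $r$. We need an error bound that is linear at all scales.

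**Lemma 4.6.** *Let $n,p\ge2$. Take $D,K$ and $G(t)\in\mathbb R^{p\times(k-1)}$ from Lemma 4.4, and put $K'=2\bar k^38^{\bar k}K$. Let $U\subseteq\mathbb R^{n\times(k-1)}\times\mathbb R^{n\times p}$ be a subspace of dimension at most $\bar k$. For all but at most $\bar kD$ values of $t$,*

$$\sigma_2(M)\le K'\|A+MG(t)\|\qquad\text{for all }(A,M)\in U.$$

**Proof of Proposition 4.1.** Take $W$ from Lemma 4.5, and put $L=\lceil2/\varepsilon\rceil$ and $p=nL$. Define

$$\mathcal M=\Big\{[M^{(1)}|\cdots|M^{(L)}]:\ M^{(l)}\in W\text{ for all }l,\quad M^{(l+1)}_{11}=M^{(l)}_{1n}\text{ for }l<L\Big\}.$$

Let $\Pi_l$ be the coordinate projection of $\mathbb R^p$ that keeps blocks $l,\dots,L$. Apply Lemma 4.4 in dimension $p(k-1)$ with $T=\max\{(\bar kD)^L,n^{c_0}\}$. This choice is possible because $D$ does not depend on $T$. Put $N=T^L$, so that $N^\varepsilon\ge T^2\ge n^{c_0}$. Given $\kappa$, set

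$$\eta=\min\Big\{\frac1{2LpK},\ \frac{\kappa}{2008\,Lkp^2K'}\Big\}.$$

Consider the complete $T$-ary tree of depth $L$. To its node $\nu=(t_1,\dots,t_l)$ assign

$$\Theta_\nu=\sum_{r=1}^l\eta^r\,\Pi_rG(t_r).$$

Let $\Theta_1,\dots,\Theta_N$ be the matrices at the leaves, in lexicographic order. All numbers have polynomial bit length.

*Part (a).* Take $u$ from Lemma 4.5(a). Put $\delta=u_n$ and $\hat u=(u,\delta u,\dots,\delta^{L-1}u)$. The $l$-th block of $u\hat u^T$ is $\delta^{l-1}uu^T$, so $u\hat u^T\in\mathcal M$. Every $\theta_i$ is positive.

Suppose leaves $i<i'$ first differ at level $l$. The vector $\hat u$ is nonnegative, and its $l$-th block begins with $\delta^{l-1}$. By Lemma 4.4(a), level $l$ contributes at least $\eta^l\delta^{l-1}/K$ to each coordinate of $\theta_{i'}-\theta_i$. The deeper levels contribute at most $Lp\,\eta^{l+1}\delta^l$ in absolute value, which is smaller. Thus $\theta_i<\theta_{i'}$.

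*Part (b).* Let $M\in\mathcal M$ and $1\le l<L$. Passing to a submatrix does not increase $\sigma_2$. Hence Lemma 4.5(b) and the definition of $\mathcal M$ give

$$\sigma_1(M\Pi_{l+1})\le\sum_{r>l}n\big(2001\,\sigma_2(M^{(r-1)})+7\sigma_2(M^{(r)})\big)\le2008\,p\,\sigma_2(M\Pi_l).\tag{7}$$

Call a node $\nu$ *settled* if (3) holds for the interval $I$ of leaves below it, with $\Theta_I=\Theta_\nu$. Leaves are settled. We claim that every node has at most $\bar kD$ unsettled children.

Let $\nu$ have depth $l-1$, where $l<L$. Apply Lemma 4.6 to the space

$$\{(A+M\Theta_\nu,\ \eta^lM\Pi_l):(A,M)\in U\}.$$

All but $\bar kD$ children $\nu'$ of $\nu$ satisfy $\eta^l\sigma_2(M\Pi_l)\le K'\|A+M\Theta_{\nu'}\|$ throughout $U$. For a leaf $i$ below such a child, (7) and $\|G(t)\|\le kp$ give

$$\|M(\Theta_i-\Theta_{\nu'})\|\le Lkp\,\eta^{l+1}\sigma_1(M\Pi_{l+1})\le2008\,Lkp^2K'\eta\,\|A+M\Theta_{\nu'}\|.$$

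By the choice of $\eta$, the child is settled. This proves the claim.

Consequently, at most $\sum_{l<L}(\bar kD)^l\le T$ nodes are unsettled and have only unsettled ancestors. Every topmost settled node is the root or a child of one of these. So there are at most $T^2\le N^\varepsilon$ topmost settled nodes, and their intervals partition $[N]$. $\square$

#### 4.1.2 From the Gadget to the Whole Network

**Lemma 4.7.** *If the instance is not solvable, no affine map to $\mathbb R^{\bar k}$ puts more than $N^{3\varepsilon}$ of the points (5) in convex position.*

**Proof.** We may assume that the map is linear. Let $U\subseteq\mathcal E$ be spanned by its coordinate functions. Take the partition from Proposition 4.1(b), and fix an interval $I$ with first element $i_0$. For $i\in I$ and $(A,M)\in U$, expanding (5) gives

$$\langle A,S_i\rangle+\langle M,Y_i\rangle=\gamma_I(M)+\langle A+M\Theta_I,S_i\rangle+\Delta_i(M),$$

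where

$$\gamma_I(M)=-\sum_{l\le i_0}\beta_l\langle M(\Theta_l-\Theta_{l-1}),J\rangle,$$

$$\Delta_i(M)=\langle M(\Theta_i-\Theta_I),S_i\rangle-\sum_{i_0<l\le i}\beta_l\langle M(\Theta_l-\Theta_{l-1}),J\rangle.$$

By (3) and (4), $|\Delta_i(M)|\le\rho\|A+M\Theta_I\|$ on $U$. Thus $\Delta_i$ induces a well-defined linear function of norm at most $\rho$ on the space $\{A+M\Theta_I:(A,M)\in U\}$. Represent it by a matrix $R_i$ with $\|R_i\|\le\rho$. Then, throughout $U$,

$$\langle A,S_i\rangle+\langle M,Y_i\rangle=\gamma_I(M)+\langle A+M\Theta_I,\ S_i+R_i\rangle.$$

So the images of the points $x^i$, $i\in I$, equal $\varphi_I(S_i+R_i)$ for a single affine map $\varphi_I$. By Lemma 4.2(b), at most $n^{c_0}N^\varepsilon\le N^{2\varepsilon}$ of them are in convex position. There are at most $N^\varepsilon$ intervals. $\square$

**Proof of Theorem 3.3.** Apply Lemmas 4.3 and 4.7 with $\varepsilon/3$ in place of $\varepsilon$. $\square$

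**Proof of Theorem 3.1.** Use the points of Theorem 3.3 for $\varepsilon/2$, with $N$ larger than a suitable constant.

In the Yes case, translate the projection so that all data have positive coordinates, and use it as the first layer. By Observation 1, it hard-sorts every singleton. After scaling and shifting, we obtain $g_c$ with value 1 at $h(x^c)$ and value at most 0 at every other $h(x^i)$. The loss is zero.

In the No case, consider any $(\bar k,j)$-ReLU NN. On the data with a given activation pattern, $h$ agrees with an affine map. Hence at most $b:=2^{\bar k}N^{\varepsilon/2}$ of the points $h(x^i)$ are in convex position. We may assume $b(1+\ln N)\le N^\varepsilon$.

Let $C$ index either the correct data points or the correct output nodes, after rounding. In both cases $F_c(x^c)>1/2\ge F_c(x^i)$ for distinct $c,i\in C$. Since $[g_c(\cdot)]_+$ is convex, the points $h(x^c)$, $c\in C$, are in convex position. Thus $|C|\le b\le N^\varepsilon$.

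To bound the loss, split $[N]$ into layers. At each step, remove a minimal set of the remaining indices whose images under $h$ have the same convex hull as all remaining images. Each layer is in convex position, so it has at most $b$ members.

Let $c$ be in layer $r$, and put $\alpha=F_c(x^c)\ge0$. The point $h(x^c)$ lies in the convex hull of every earlier layer. Each earlier layer therefore contains an $i$ with $F_c(x^i)\ge\alpha$. So output $c$ contributes at least

$$(1-\alpha)^2+(r-1)\alpha^2\ge1-1/r$$

to (2). The total loss is at least $N-b\sum_{r\le N}1/r\ge N-N^\varepsilon$. $\square$

**Proof of Corollary 3.2.** Hardness follows from Theorem 3.1, since $k\le\bar k$. For membership, introduce a variable for each weight and for each node value on each data point. Express $z'=[z]_+$ by $z'\ge0$, $z'\ge z$ and $z'(z'-z)=0$. $\square$

## 5 Discussion

Hard-sorting one labeling with two nodes is NP-complete. Hard-sorting many at once is $\exists\mathbb R$-complete, and it stays hard under nearly the weakest possible notion of approximation. These are worst-case results for real weights of unrestricted precision. They make no claim about the square loss with linear outputs.

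The main remaining question concerns over-parameterization. Our argument stops at $2k-2$ nodes. With one more node, the proof of Lemma 4.6 controls only $\sigma_3(M)$. That is not enough, because a *complex* solution $u$ gives the matrix $\operatorname{Re}(uu^T)\in W$, which has rank at most two. Is it still $\exists\mathbb R$-hard to distinguish data fitted by two nodes from data that three nodes cannot fit?

## Appendix A. Proofs of Auxiliary Results

### A.1 Proof of Lemma 4.4

Put $b=2\bar k$ and $B=bm^b+1$. For $i\in[m]$ let $\alpha_i=\sum_{r=0}^bi^rB^r$. Define

$$G(t)=\big((t/T)^{\alpha_i}\big)_{i\in[m]},\qquad D=b\alpha_m,\qquad K=(D+1)(2T)^D.$$

Each coordinate increases by at least $T^{-D}$ per step, which gives (a).

For a multiset of at most $b$ indices, the base-$B$ digits of $\sum\alpha_i$ are its power sums of orders $0,\dots,b$. By Newton's identities, these determine the multiset. Hence $f(z^{\alpha_1},\dots,z^{\alpha_m})$ is a univariate polynomial of degree at most $D$ with the same coefficients as $f$.

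For any $D+1$ distinct nodes of the form $t/T$, each Lagrange basis polynomial has $\|\cdot\|_1\le(2T)^D$. If (b) failed at $D+1$ nodes, interpolation would give $\|f\|_1<(D+1)(2T)^D\|f\|_1/K=\|f\|_1$, a contradiction. $\square$

### A.2 Proof of Lemma 4.5

We use the following consequence of the main theorem of [12]. There is a polynomial $\pi$ such that an integer polynomial of degree at most four and encoding length $s$, if positive on the box where all its variables lie in $[-2,2]$, is at least $2^{-2^{\pi(s)}}$ there.

Substitute $x=(1+3v)/2$ for each variable and clear denominators. Give each $v$ a new partner $v'$ and add the equation $v^2+v'^2=v$, which forces $v\in[0,1]$. The resulting system $\Sigma$ has a solution with all variables in $[0,1]$ if the instance is solvable, and no real solution otherwise.

Apply the cited bound to the sum of the squared residuals. It gives a polynomially bounded $b$ such that, in the unsolvable case, every point with coordinates in $[-2,2]$ violates some equation of $\Sigma$ by more than $8^{-2^b}$.

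Add variables $\delta_0,\dots,\delta_b$ with equations $8\delta_0=1$ and $\delta_r=\delta_{r-1}^2$. Give these variables partners as well. List the constant 1 and all variables in a vector $u$, with $u_1=1$ and $u_n=\delta_b$. Every equation has the form $u^TQu=0$, where $Q$ is symmetric and $\|Q\|_1\le20$. Let $W$ consist of the symmetric matrices orthogonal to all these $Q$. Part (a) follows.

For (b), let $M\in W$ and $\sigma=\sigma_2(M)$. After changing the sign of $M$ if necessary, the spectral theorem gives $M=yy^T+E$, with $\|y\|^2=\sigma_1(M)$ and $\sigma_1(E)=\sigma$. Hence $|y^TQy|\le\|Q\|_1\sigma$ for every equation. The partner equations give

$$y_v^2+y_{v'}^2\le y_1y_v+3\sigma\le\tfrac12(y_1^2+y_v^2)+3\sigma.$$

So $y_i^2\le y_1^2+6\sigma$ for all $i$. Since $y_1^2\le|M_{11}|+\sigma$, the second inequality of (b) follows.

Suppose the first inequality fails. Then

$$2000\sigma<|y_1y_n|\le y_1^2+3\sigma.$$

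Thus $y_1^2>1997\sigma$, and $z=y/y_1$ lies in $[-2,2]^n$. At $z$ every equation holds up to the error

$$\tau:=20\sigma/y_1^2\le|z_n|/100\le1/50.$$

We claim that the coordinate of $z$ belonging to $\delta_r$ has absolute value at most $8^{-2^r}+2\tau$. This is clear for $r=0$. The inductive step follows from $(a+2\tau)^2+\tau\le a^2+2\tau$, valid for $0\le a\le1/8$.

Therefore $100\tau\le|z_n|\le8^{-2^b}+2\tau$, so $\tau\le8^{-2^b}$. This contradicts the choice of $b$. $\square$

### A.3 Proof of Lemma 4.6

For a matrix $G$, define $P_G:U\to\mathbb R^{n\times(k-1)}$ by $P_G(A,M)=A+MG$. For $1\le r\le\dim U$, let $\pi_r(G)$ be the product of the $r$ largest singular values of $P_G$. Let $\Phi_r(G)$ be the sum of the squared $r\times r$ minors of $P_G$ in orthonormal bases. Then $\Phi_r$ is a polynomial of degree at most $2\bar k$, and the Cauchy–Binet formula gives

$$\pi_r^2\le\Phi_r\le2^{\bar k}\pi_r^2.$$

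By Lemma 4.4, all but $\bar kD$ values of $t$ satisfy $\Phi_r(G(t))\ge\|\Phi_r\|_1/K$ for every $r$. Fix such a $t$ and write $G=G(t)$. If $G'$ has entries in $[-2,2]$, then $\Phi_r(G')\le4^{\bar k}\|\Phi_r\|_1$. Consequently $\pi_r(G')\le8^{\bar k}K\pi_r(G)$.

Fix $H\in\mathbb R^{p\times(k-1)}$ with $\|H\|\le1$. Take orthonormal families $E'_1,\dots,E'_r$ in $\mathbb R^{n\times(k-1)}$ and $\lambda'_1,\dots,\lambda'_r$ in $U$. The polynomial

$$f(\tau)=\det\big(\langle E'_a,\ P_{G+\tau H}\lambda'_b\rangle\big)_{a,b\le r}$$

has degree at most $\bar k$ and satisfies $|f(\tau)|\le\pi_r(G+\tau H)$. Markov's inequality for polynomials states that $|f'(0)|\le(\deg f)^2\max_{[-1,1]}|f|$. Hence

$$|f'(0)|\le C\pi_r(G),\qquad C:=\bar k^28^{\bar k}K.\tag{8}$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $P_G$, with an orthonormal basis of right singular vectors $\lambda_r=(A_r,M_r)$. Let $r_0$ be the rank of $P_G$, and put $E_a=P_G\lambda_a/s_a$ for $a\le r_0$. Fix $r\le\dim U$ and let $l=\min(r-1,r_0)$. Then $s_{l+1}=s_r$.

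First apply (8) to $E_1,\dots,E_l$ and $\lambda_1,\dots,\lambda_l$. At $\tau=0$ the matrix is $\operatorname{diag}(s_1,\dots,s_l)$, so

$$\omega:=\sum_{a\le l}\frac{\langle E_a,M_aH\rangle}{s_a}\quad\text{satisfies}\quad|\omega|\le C.$$

For $l=0$ this is trivial.

Next let $E$ be any unit vector orthogonal to $E_1,\dots,E_l$. Append $E$ and $\lambda_r$ to the two families. At $\tau=0$ the matrix is $\operatorname{diag}(s_1,\dots,s_l,\gamma)$ with $|\gamma|\le s_r$, and

$$f'(0)=s_1\cdots s_l\big(\langle E,M_rH\rangle+\gamma\omega\big).$$

Now (8) gives $|\langle E,M_rH\rangle|\le2Cs_r$.

Let $Z$ be the span of the $E_a$ with $a\le\min(\bar k-1,r_0)$. We have shown that $M_rH$ is within distance $2Cs_r$ of $Z$. For $(A,M)=\sum_r\alpha_r\lambda_r$ we have $|\alpha_r|s_r\le\|A+MG\|$ for each $r$. Therefore

$$\operatorname{dist}(MH,Z)\le2\bar kC\|A+MG\|=K'\|A+MG\|.$$

The space $Z$ does not depend on $H$, and $\dim Z<\bar k$. So the $\bar k$-th singular value of the map $H\mapsto MH$ is at most $K'\|A+MG\|$. The singular values of this map are those of $M$, each repeated $k-1$ times. Since $\bar k=2(k-1)$, the $\bar k$-th is $\sigma_2(M)$. $\square$

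### A.4 Proof of Lemma 4.2

Identify $\mathbb R^{n\times(k-1)}$ with $\mathbb R^m$, where $m=n(k-1)\ge\bar k$, so that the first coordinate is the entry $(1,1)$.

*A fixed configuration.* Károlyi and Valtr [13] proved that for $q>r\ge2$ there are $q$ points in general position in $\mathbb R^r$ of which only $O_r((\log q)^{r-1})$ can be in convex position. Choose a constant $q$ and such points $z_1,\dots,z_q\in\mathbb R^{\bar k}$ for which this bound is at most $q^\varepsilon$.

By Carathéodory's theorem and general position, every subset of more than $q^\varepsilon$ points has a member in the interior of a simplex spanned by other members. This is an open condition. We may thus take the $z_c$ rational with $\|z_c\|\le1$, and fix a rational $\mu\in(0,1]$ such that the bound survives moving each point by at most $\mu$.

*A tree of copies.* Take the complete $q$-ary tree of depth $L_0=\lceil\log_qN\rceil$. Apply Lemma 4.4 in dimension $m\bar k$, with one sample $V_\nu\in\mathbb R^{m\times\bar k}$ for each internal node $\nu$. Put $\zeta=\mu/(3K(m\bar k)^{\bar k})$. To a leaf whose path passes through $\nu_0,\dots,\nu_{L_0-1}$ and takes child $c_l$ at $\nu_l$, assign

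$$s=\sum_{l<L_0}\zeta^lV_{\nu_l}z_{c_l}.$$

We prove (b) for these points, with radius $\zeta^{L_0}$.

Every affine map to $\mathbb R^{\bar k}$ factors through a $\bar k\times m$ matrix $\Lambda$ with orthonormal rows. By Observation 1, it suffices to treat $\Lambda$. The polynomial $V\mapsto\det(\Lambda V)$ equals 1 at $V=\Lambda^T$, so its coefficient norm is at least 1. Hence $|\det(\Lambda V_\nu)|\ge1/K$ except at $D$ or fewer nodes, which we call exceptional. At every other node,

$$\sigma_1\big((\Lambda V_\nu)^{-1}\big)\le K(m\bar k)^{\bar k-1}.$$

Let $\nu$ be a nonexceptional node of depth $l$. A perturbed leaf below its $c$-th child has the form $s_\nu+\zeta^l(V_\nu z_c+w)$, where $s_\nu$ depends only on $\nu$ and $\|w\|\le3m\bar k\zeta$. Its image is

$$\Lambda s_\nu+\zeta^l\Lambda V_\nu(z_c+w'),\qquad\|w'\|\le\mu.$$

Consider a set of leaves whose images are in convex position. Choosing one leaf below each child of $\nu$ that it meets, we see that it meets at most $q^\varepsilon$ children.

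Delete the edges from exceptional nodes to their children. At most $1+qD$ components remain, and each contains at most $q^{\varepsilon L_0}$ of the chosen leaves. Their total number is at most $(1+qD)(qN)^\varepsilon\le n^{c_0}N^\varepsilon$ for a suitable constant $c_0$.

*Normalization.* Keep $N$ leaves $s_1,\dots,s_N$. Let $Q$ be a common denominator of their first coordinates, and add $i\zeta^{L_0}/(2NQ)$ to the first coordinate of $s_i$. These coordinates become distinct, and (b) still holds with radius $\zeta^{L_0}/2$. Renumber the points so that their first coordinates increase.

Let $\gamma$ be the smallest gap between first coordinates, and let $\Gamma=1+\max_i\|s_i\|_1$. Define an invertible linear map $\Psi$ by $\Psi e_1=(2/\gamma)J$ and $\Psi e_a=e_a/\Gamma$ for $a>1$. Then

$$S_i:=\Psi s_i=\tau_iJ+E_i,\qquad\tau_{i+1}\ge\tau_i+2,\qquad\|E_i\|_1<1.$$

Since $J^Tu=\mathbf 1$, part (a) holds with $\beta_i=\tau_i-1$ and $\beta_{N+1}=\tau_N+1$. Part (b) holds with $\rho=\zeta^{L_0}/(2\|\Psi^{-1}\|_1)$. All numbers have polynomial bit length. $\square$

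### A.5 Proof of Theorem 3.4

Apply Proposition 4.1 with exponent $1/2$ and a large constant $c_0$. Write $j$ for the number of slopes, and put $m=n(k-1)$. In this proof, let $S_s=(s,s^2,\dots,s^m)$ for $s\in[j]$, viewed as an $n\times(k-1)$ matrix.

Any $m+1$ of these points span a simplex. Each facet has an integer normal of length at most $m!\,j^{m^2}$. So the simplex contains the ball of radius $\rho=1/((m+1)!\,j^{m^2})$ about its barycenter. The barycenter therefore stays in the convex hull if each vertex moves by at most $\rho$.

Take $\kappa=\rho/\|S_j\|_1$. The data consist of the $N=j^2$ points

$$x^{i,s}=x(S_s,\ S_s\Theta_i^T),\qquad i,s\in[j],$$

where $x^{i,s}$ has class $i$.

*Yes case.* The map (6) sends $x^{i,s}$ to $(\xi,\langle\theta_i,\xi\rangle)$, where $\xi=S_s^Tu>0$. All coordinates are positive, so a ReLU layer without biases computes it on the data. Set

$$g_c(\xi,z)=\sum_{l<c}\Big(z-\tfrac12\langle\theta_l+\theta_{l+1},\xi\rangle\Big).$$

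On class $i$, the $l$-th summand is positive for $l<i$ and negative for $l\ge i$. Thus $g_i$ is strictly largest.

*No case.* Fix a classifier of width $\bar k$ and an activation pattern. Call a data point *counted* if it has this pattern and is classified correctly. On counted points, $h$ agrees with an affine map. Apply Proposition 4.1(b) to the span $U$ of the linear parts of its coordinates, and fix an interval $I$. For $i\in I$, the pair $(A,M)\in U$ takes at $x^{i,s}$ the value

$$\langle A+M\Theta_I,S_s\rangle+\langle M(\Theta_i-\Theta_I),S_s\rangle.$$

The second term has absolute value at most $\rho\|A+M\Theta_I\|$. As in Lemma 4.7, the counted points with $i\in I$ satisfy $h(x^{i,s})=\varphi_I(S_s+R_{i,s})$, where $\varphi_I$ is affine and $\|R_{i,s}\|\le\rho$.

Suppose two classes $i,i'\in I$ had counted points at $m+1$ common indices $s$. The image under $\varphi_I$ of the corresponding barycenter would lie in the convex hull of the images of the counted points of each class. There we would have both $g_i>g_{i'}$ and $g_{i'}>g_i$. So two classes share at most $m$ indices.

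Let $z_s$ be the number of counted points $x^{i,s}$ with $i\in I$, and let $Z=\sum_sz_s$. Then

$$Z^2/j-Z\le\sum_sz_s(z_s-1)\le m|I|^2,$$

so $Z\le j+|I|\sqrt{mj}$. Sum over the at most $\sqrt j$ intervals and the $2^{\bar k}$ patterns. At most $2^{\bar k}(1+\sqrt m)N^{3/4}$ points are correct. For large $c_0$, this is at most $N^{3/4+\varepsilon}$. $\square$

### A.6 Proof of Proposition 3.5

We use the fact that an existential sentence over the reals with a fixed number of variables can be decided in time polynomial in its length and the degrees of its polynomials [17].

If a label has a negative entry, the answer is No. Otherwise we need $g_c(h(x^i))=y^i_c$ when $y_c^i>0$, and $g_c(h(x^i))\le0$ when $y^i_c=0$.

(i) Guess the activation pattern of the first node, and the sign $s_c\in\{-1,0,1\}$ of the slope of each $g_c$. Write $g_c(z)=(s_cz+b_c)/\gamma_c$ with $\gamma_c>0$. After multiplication by $\gamma_c$, all conditions are linear in $a_1$, $b_c$ and $\gamma_c$. They can be checked by linear programming.

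(ii) Guess the activation patterns of the first layer. Let $\omega$ list the $j(k+1)$ output weights. All conditions now form a system of linear inequalities in the first-layer weights, with coefficients affine in $\omega$. If it is feasible, it has a solution obtained from a nonsingular square subsystem, with the remaining variables set to zero [19].

Guess the rows and columns of this subsystem. By Cramer's rule, its nonsingularity and the feasibility of its solution are sign conditions on polynomials in $\omega$. These have polynomial degree and bit length, and can be computed by interpolation. The number of variables is fixed, so [17] applies.

(iii) There are $k(d+1)$ first-layer weights. Once they are chosen, each data point imposes a convex constraint on the $k+1$ coefficients of $g_c$. By Helly's theorem, output $c$ can be fitted if and only if it can be fitted on every set of at most $k+2$ points.

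The condition for one such set is a fixed first-order formula in the first-layer weights and the data of that set. By quantifier elimination, it is equivalent to a fixed quantifier-free formula. The conjunction of these $O(jN^{k+2})$ formulas has a fixed number of variables, so [17] applies again. $\square$

## References

[1] M. Abrahamsen, A. Adamaszek, T. Miltzow. The art gallery problem is ∃ℝ-complete. *J. ACM* 69 (2022).

[2] M. Abrahamsen, L. Kleist, T. Miltzow. Training neural networks is ∃ℝ-complete. NeurIPS 2021.

[3] S. A. Amitsur. Generalized polynomial identities and pivotal monomials. *Trans. Amer. Math. Soc.* 114 (1965).

[4] D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow, S. Weber. Training fully connected neural networks is ∃ℝ-complete. NeurIPS 2023; arXiv:2204.01368.

[5] D. Boob, S. S. Dey, G. Lan. Complexity of training ReLU neural network. *Discrete Optim.* 44 (2022); arXiv:1809.10787.

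[6] M. Brešar, P. Šemrl. On locally linearly dependent operators and derivations. *Trans. Amer. Math. Soc.* 351 (1999).

[7] J. Dorfer, B. Hahn, J. C. Kirn, T. Miltzow, B. Vogtenhuber. Hardness of approximation in ∃ℝ: collinearity logic, order types, and stretchability. arXiv:2612.05853.

[8] V. Froese, C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS 2023.

[9] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. ITCS 2021.

[10] V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545.

[11] J. Håstad, S. Phillips, S. Safra. A well-characterized approximation problem. *Inform. Process. Lett.* 47 (1993).

[12] G. Jeronimo, D. Perrucci, E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.* 23 (2013).

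[13] G. Károlyi, P. Valtr. Point configurations in d-space without large subsets in convex position. *Discrete Comput. Geom.* 30 (2003).

[14] L. Kruglyak. How to solve the N bit encoder problem with just two hidden units. *Neural Comput.* 2 (1990).

[15] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346 (1988).

[16] D. Myrisiotis. The complexity of exactly training constant-size ReLU networks. arXiv:2612.42320.

[17] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13 (1992).

[18] J. Richter-Gebert. *Realization Spaces of Polytopes.* Springer, 1996.

[19] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, 1986.

[20] M. Schaefer, D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.* 60 (2017).

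[21] J. Stade. Probabilistically checkable proofs for the existential theory of the reals. arXiv:2605.23517.
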